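# Competitive Discrete Load Balancing in Capacitated Networks via Nonlinear Second-Order Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the balancing of indivisible tokens in a network whose links carry a bounded number of tokens per round. The running time is compared with that of the best off-line schedule for the given initial load. Take any connected network with $n$ nodes, maximum degree $d$ and unit capacities. Let $\mathrm{OPT}_\delta$ be the off-line time needed to bring every node to within $\delta$ of the average load.

We obtain three results. First, for every $\delta\ge d$, a deterministic distributed algorithm brings every node to within $O(\delta)$ of the average in $O((1+d\log n/\delta)\,\mathrm{OPT}_\delta)$ rounds. It uses messages of logarithmic size and never creates negative load. Its only global knowledge is $d$, $\delta$ and a polynomial upper bound on $n$. The bound extends to heterogeneous networks, with $d$ replaced by the largest ratio of a node's total link capacity to its speed, and $n$ by the total speed. Second, the core of the algorithm is a nonlinear second-order scheme that serves every feasible constant demand with backlog $O(d\log n)$ at all times. Third, the factor $1+d\log n/\delta$ is optimal up to a constant on worst-case networks, even for randomized algorithms that know the network and use unbounded messages.

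## I. Introduction

A parallel computation is only as fast as its most heavily loaded processor, so work has to be moved between processors. This takes time, because a link can forward only a limited amount of work in one step. We consider the standard abstraction of this task. Indivisible *tokens* are placed on the nodes of a graph. The nodes work in synchronous rounds and communicate with their neighbors, and each node should end up with roughly its share of the tokens.

The best studied algorithms for this problem are diffusion schemes. The *first order scheme* (FOS) moves load in proportion to the current load differences. The *second order scheme* (SOS) adds a multiple of the previous flow and is up to quadratically faster [16]. Akbari, Berenbrink, Elsässer and Kaaser [2] analyze SOS for indivisible tokens and processors of different speeds. They study two of its weaknesses: rounding errors are amplified, and a node may be asked to send more than it holds, which is called *negative load*. Their simulations also show that load travels in wavefronts and piles up where these meet.

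These analyses allow a link to carry any number of tokens per round, and they bound the time in terms of the spectral gap. With limited links the natural benchmark is the time that a central scheduler would need *for the load at hand*. Meyer auf der Heide, Oesterdiekhoff and Wanka [15] call an algorithm that comes close to this time *strongly adaptive*, and they construct one for meshes. We are not aware of such an algorithm for general networks.

In this paper we determine, up to constant factors, how close a distributed algorithm can come to this benchmark when the tolerated imbalance is at least the maximum degree. The algorithm has three stages. Undamped SOS estimates each node's share. A nonlinear SOS, whose restoring force grows exponentially with the height of a wave, computes a flow within the link capacities. A threshold rule then moves the tokens without negative load. Neither the spectral gap nor the diameter enters the bound.

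## II. Models and Results

*a) Networks and Schedules.* Let $G=(V,E)$ be connected, with $n\ge2$ nodes and maximum degree $d$. We write $j\sim i$ for neighbors. Node $i$ has speed $s_i\ge1$, and edge $\{i,j\}$ has an integer capacity $c_{ij}\ge1$. Put $s=\sum_i s_i$ and $c_i=\sum_{j\sim i}c_{ij}$. Besides their own data, the nodes know a number $\kappa$ and an integer $\Lambda=O(\log s)$ with
$$\kappa\ge\max_i c_i/s_i,\qquad \Lambda\ge\ln(9s).$$
Thus $\Lambda\ge3$. We write $\sigma_i=\kappa s_i$, so that $\deg(i)\le c_i\le\sigma_i$. A network is *standard* if all speeds and capacities are $1$. In that case we take $\kappa=d$.

There are $m\ge1$ tokens, and $x_i(t)$ is the load of node $i$ after $t$ rounds. The balanced load is $\bar x_i=\mu s_i$ with $\mu=m/s$. We put $\|v\|=\max_i|v_i|/s_i$ and call $\Delta(x)=\|x-\bar x\|$ the *imbalance* of $x$.

In one round, node $i$ sends a message and at most $c_{ij}$ tokens to each neighbor $j$. It may send only tokens that it holds at the start of the round. This excludes negative load also in the transient sense of [2]. In a *distributed algorithm*, what a node sends depends only on its input and on what it has received earlier. An *off-line schedule* is chosen with full knowledge. $\mathrm{OPT}_\delta$ is the least number of rounds in which an off-line schedule reaches imbalance at most $\delta$ from $x(0)$.

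**Definition 1.** A *$T$-flow* is a real function $F_{ij}=-F_{ji}$ on the edges with $|F_{ij}|\le Tc_{ij}$. Its divergence is $(\operatorname{div}F)_i=\sum_{j\sim i}F_{ij}$. A load $x$ is *$(T,\delta)$-feasible* if $\|x-\operatorname{div}F-\bar x\|\le\delta$ for some $T$-flow $F$.

The net transfers of a $T$-round schedule form a $T$-flow. Hence $x(0)$ is $(\mathrm{OPT}_\delta,\delta)$-feasible. The max-flow min-cut theorem gives the following.

**Observation 1.** In a standard network with edge expansion $\alpha=\min_{0<|S|\le n/2}|\partial S|/|S|$, every vector $b$ with $\sum_ib_i=0$ and $\|b\|\le K$ is the divergence of a $(K/\alpha)$-flow.

*b) First and Second Order Diffusion.* Let $K$ be the initial imbalance and $1-\lambda$ the spectral gap. With divisible load and unlimited links, FOS [9] needs $O(\log(Kn)/(1-\lambda))$ rounds and SOS needs $O(\log(Kn)/\sqrt{1-\lambda})$ rounds [16]. Speeds are treated in [11]. Both schemes converge to the balancing flow of least $\ell_2$-norm [10], which need not have the least congestion. The idea of computing a flow first and scheduling the tokens afterwards also appears in [10].

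In [2], continuous SOS is shown to avoid negative load if every node starts with a load of order $\sqrt nK/\sqrt{1-\lambda}$. A continuous process can be imitated by tokens up to an error of $O(d)$ [3]. Balancing over matchings reaches discrepancy $3$ within the first order spectral bound [5]. None of these results limits the traffic on a link.

*c) Token Distribution.* The problem with limited links goes back to Peleg and Upfal [19], who treat expanders. For general standard networks, Ghosh et al. [12] analyze a local rule from [1]. They show that it reaches imbalance $O(d^2\log n/\alpha)$ in $O(K/\alpha)$ rounds. This time is optimal for the worst load of imbalance $K$, but it can be far larger than the off-line time of a given load. The off-line time is characterized in [15], which also contains the algorithm for meshes mentioned above.

*d) Flow Algorithms.* Second order methods for capacitated flows are studied experimentally in [17]. Sherman's area convexity [20] reduces the dependence of $\ell_\infty$ flow algorithms on the accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Li and Saranurak [14], aiming at sublinear work, route a feasible demand up to an error of $\varepsilon\deg(i)$ with $O(\varepsilon^{-2}\log n)$ local iterations. In [21], mirror-prox with Sherman's regularizer is used for distributed broadcast, at a cost of $O(\log n)$ rounds per iteration.

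The energy function in Section IV is inspired by Sherman's coupling of node weights and edge flows. We integrate it with the extragradient step of [13], and Lemma 5 follows the style of analysis in [18, 8]. The resulting iteration is explicit, takes two rounds, and needs no global normalization.

### A. New Results

*Result I.* For every $\delta\ge\kappa$, a deterministic algorithm reaches imbalance $O(\delta)$ within
$$O\Big(\Big(1+\frac{\kappa\log s}{\delta}\Big)\mathrm{OPT}_\delta\Big)$$
rounds and maintains it (Theorem 9). On every standard network this gives imbalance $O(d\log n)$ within a constant factor of the off-line time. For bounded degree it gives constant imbalance within a factor $O(\log n)$.

If the nodes know an integer $T\ge\max(\mathrm{OPT}_\delta,\delta/\kappa)$, then $(1+O(\kappa\log s/\delta))\,T$ rounds suffice (Theorem 8). Moreover, the imbalance $O(d^2\log n/\alpha)$ of [12] improves to $O(d\log n)$ within the same time bound (Corollary 10). Unlike the rule in [12], our algorithm keeps state and assumes a static network.

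*Result II.* A nonlinear SOS serves every constant demand that can be routed within the capacities, with backlog $O(\kappa s_i\log s)$ at node $i$ at all times (Theorem 3). No spare capacity is needed. We also give a threshold rule that executes an integral $T$-flow without negative load. If the resulting loads are at least $a\sigma_i$ with $a\ge72$, it needs $T+1+O(T\log s/a)$ rounds (Theorem 6).

*Result III.* On suitable standard networks, every distributed algorithm that reaches imbalance $O(\delta)$ loses a factor $\Omega(d\log n/\delta)$ against the off-line time (Theorem 11). Hence the trade-off in Result I is tight.

In Sections III to VI we fix an integer $T\ge1$ and a tolerance $\delta$ with $\kappa\le\delta\le\kappa T$, and we put
$$N=\lceil\kappa T/\delta\rceil\le2\kappa T/\delta .$$

## III. Estimating the Balanced Load

The nodes do not know $\mu$, and the available time may be much smaller than the diameter. In this section we show that a feasible load allows them to estimate $\mu$ nevertheless. No tokens move in this stage.

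Let $P_{ij}=c_{ij}/\sigma_i$ for $j\sim i$, let $P_{ii}=1-c_i/\sigma_i$, and let all other entries be zero. The matrix $P$ is stochastic and self-adjoint for $\langle g,h\rangle_\sigma=\sum_i\sigma_ig_ih_i$. Since $\sum_j\sigma_j\le s\sigma_i$, every polynomial $q$ satisfies
$$\|q(P)g\|_\infty\le\sqrt s\,\max_{[-1,1]}|q|\cdot\|g\|_\infty. \tag{1}$$

**The Estimation Algorithm.** For $R=4N\Lambda$ rounds the nodes run SOS with relaxation parameter $2$:
$$v_i(0)=x_i/\sigma_i,\qquad v(1)=Pv(0),\qquad v(k+1)=2Pv(k)-v(k-1).$$
Thus $v(k)=C_k(P)v(0)$, where $C_k(\cos\theta)=\cos k\theta$ is the Chebyshev polynomial. Let $t$ be uniform on $\{0,\dots,t_0-1\}$ with $t_0=2N^2\Lambda$, and let $X=\mathrm{Bin}(2t,\frac12)-t$. Node $i$ outputs the deterministic weighted average
$$z_i=\sigma_i\,\mathbb E\big[v_i(|X|)\;\big|\;|X|\le R\big].$$

**Theorem 1.** If $x$ is $(T,\delta)$-feasible, then $\|z-\bar x\|\le2.1\,\delta$.

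Let $W=(I+P)/2$. Given $t$, the expectation of $\cos X\theta$ is $((1+\cos\theta)/2)^t$. This yields the lazy form of Carne's formula [7],
$$Q:=\mathbb E\,C_{|X|}(P)=\frac1{t_0}\sum_{t<t_0}W^t .$$
Write $\mathcal G(h)=\sum_{\{j,l\}\in E}c_{jl}|h_j-h_l|$, and let $e_i$ be the $i$-th unit vector. To prove the theorem we first bound $\mathcal G$ by a known entropy argument (see, e.g., [4]).

**Lemma 2.** For every node $i$ we have $\mathcal G(Qe_i/\sigma_i)\le1/N$.

*Proof.* Let $\phi(a)=a\ln a$. For $h\ge0$ with $\sum_j\sigma_jh_j=1$, put $S(h)=\sum_j\sigma_j\phi(h_j)$. We have $(Wh)_j=\sum_lP_{jl}(h_j+h_l)/2$. Convexity of $\phi$ and symmetry of $\sigma_jP_{jl}$ give
$$S(h)-S(Wh)\ge\sum_{\{j,l\}\in E}c_{jl}\Big(\phi(h_j)+\phi(h_l)-2\phi\big(\tfrac{h_j+h_l}2\big)\Big)\ge\sum_{\{j,l\}\in E}c_{jl}\frac{(h_j-h_l)^2}{2(h_j+h_l)},$$
with $0/0=0$. The last step uses $\phi(1+a)+\phi(1-a)\ge a^2$. Since $\sum c_{jl}(h_j+h_l)\le1$, the right-hand side is at least $\mathcal G(h)^2/2$ by Cauchy–Schwarz.

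Along the sequence $h^t=W^te_i/\sigma_i$, the value of $S$ starts at $-\ln\sigma_i$. By Jensen's inequality it never falls below $-\ln(\kappa s)$. Hence $\sum_t\mathcal G(h^t)^2\le2\ln s$, and
$$\mathcal G(Qe_i/\sigma_i)\le\frac1{t_0}\sum_{t<t_0}\mathcal G(h^t)\le\sqrt{2\ln s/t_0}\le1/N.\qquad\blacksquare$$

*Proof of Theorem 1.* By feasibility, $(x_j-\bar x_j)/\sigma_j=g_j+r_j$, where $g_j=(\operatorname{div}F)_j/\sigma_j$ for a $T$-flow $F$ and $\|r\|_\infty\le\delta/\kappa$. For a self-adjoint matrix $A$ and $h=Ae_i/\sigma_i$ we have
$$|(Ag)_i|=|\langle h,g\rangle_\sigma|=\Big|\sum_{\{j,l\}\in E}F_{jl}(h_j-h_l)\Big|\le T\,\mathcal G(h). \tag{2}$$
Lemma 2 thus gives $\|Qg\|_\infty\le T/N\le\delta/\kappa$. Since $Q$ is stochastic, also $\|Qr\|_\infty\le\delta/\kappa$.

It remains to bound the effect of the truncation. Let $a_k=\Pr[X=k]$ and $q=2\sum_{k>R}a_kC_k$. The $a_k$ are symmetric and non-increasing in $|k|$. By Hoeffding's inequality, $\Pr[X\ge R/2]\le e^{-2\Lambda}\le1/(81s^2)$. Therefore
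$$\max_{[-1,1]}|q|=q(1)\le\frac2{81s^2},\qquad a_{R+1}\le\frac{2}{81s^2R}.$$
By (1), $\|q(P)r\|_\infty\le\frac2{81}\delta/\kappa$. Next, summation by parts gives
$$\big|\sin\tfrac\theta2\cdot q(\cos\theta)\big|=\Big|\sum_{k>R}a_k\big(\sin(k+\tfrac12)\theta-\sin(k-\tfrac12)\theta\big)\Big|\le2a_{R+1}.$$
So $(1-\cos\theta)\,q(\cos\theta)^2\le8a_{R+1}^2$. For $h=q(P)e_i/\sigma_i$ it follows that
$$\mathcal G(h)^2\le\Big(\sum_{\{j,l\}\in E}c_{jl}\Big)\langle h,(I-P)h\rangle_\sigma\le\frac{\kappa s}2\cdot\frac{8a_{R+1}^2}{\sigma_i}\le\frac1{(81N)^2}.$$
By (2), $\|q(P)g\|_\infty\le\frac1{81}\delta/\kappa$.

Finally, every $C_k(P)$ fixes the constant vector $(\bar x_j/\sigma_j)_j$. Hence
$$\frac{|z_i-\bar x_i|}{\sigma_i}=\frac{\big|\big((Q-q(P))(g+r)\big)_i\big|}{1-q(1)}\le\frac{2+3/81}{1-2/81}\cdot\frac\delta\kappa\le2.1\,\frac\delta\kappa.\qquad\blacksquare$$

## IV. A Nonlinear Second Order Diffusion Process

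In this section each node has a constant demand $b_i$ with $|b_i|\le c_i$. We look for $1$-flows whose divergence is $b$ on average.

Node $i$ stores a scaled backlog $u_i$ and a potential $p_i$. For a state $\zeta=(u,p)$ define
$$\psi_{ij}=\sqrt{\cosh^2u_i+\cosh^2u_j+(p_i-p_j)^2},\qquad f_{ij}=c_{ij}\,\frac{p_i-p_j}{\psi_{ij}},$$
$$w_i=\sinh u_i\cdot\Big(1+\sum_{j\sim i}\frac{c_{ij}\cosh u_i}{\sigma_i\psi_{ij}}\Big).$$
Then $f$ is a $1$-flow and $|w_i|\le2\cosh u_i$. Let $\Gamma(\zeta)$ be the vector with $u_i$-coordinate $(b-\operatorname{div}f)_i/\sigma_i$ and $p_i$-coordinate $w_i$. Node $i$ can compute its two coordinates after one exchange of states with its neighbors.

**The Nonlinear Scheme.** Start at $\zeta=0$ and let $\eta=1/32$. One iteration takes two rounds and replaces $\zeta$ by $\zeta'$, where
$$\tilde\zeta=\zeta+\eta\,\Gamma(\zeta),\qquad\zeta'=\zeta+\eta\,\Gamma(\tilde\zeta). \tag{3}$$
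The flow $f(k)$ of iteration $k=0,1,\dots$ is the flow at $\tilde\zeta$.

Near $\zeta=0$, the flow on an edge changes in proportion to the difference of the backlogs, as in undamped SOS. Far from $0$, the flow saturates at the capacity and the force $w_i$ grows exponentially.

**Theorem 3.** Suppose that some $1$-flow $f^*$ satisfies $|(b-\operatorname{div}f^*)_i|\le\rho\sigma_i$ for all $i$. Then for every $R\ge1$ and every node $i$,
$$\Big|Rb_i-\sum_{k<R}(\operatorname{div}f(k))_i\Big|\le\sigma_i\big(32\ln(4s)+3\rho R\big).$$

The proof is based on the functions
$$H(u,p)=\sum_i\sigma_i\cosh u_i+\sum_{\{i,j\}\in E}c_{ij}\psi_{ij},\qquad\mathcal E(u,p)=H(u,p)-\sum_ib_ip_i .$$
We have $\partial\mathcal E/\partial u_i=\sigma_iw_i$ and $\partial\mathcal E/\partial p_i=(\operatorname{div}f-b)_i$. Hence $\Gamma=J\nabla\mathcal E$ for the skew-symmetric map $J:(a_i,a_i')_i\mapsto(-a_i'/\sigma_i,\,a_i/\sigma_i)_i$. In continuous time the energy $\mathcal E$ would be conserved. The next two lemmas show that step (3) does not increase it.

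**Lemma 4.** $H$ is convex. Its second derivative in direction $(a,a')$ is at most
$$\sum_i\sigma_i\Big(3a_i^2\cosh u_i+\frac{2a_i'^2}{\cosh u_i}\Big).$$

*Proof.* Write $\psi_{ij}=|v|$ with $v=(\cosh u_i,\cosh u_j,p_i-p_j)$. Along the line with direction $(a,a')$,
$$\ddot\psi_{ij}=\frac{|\dot v|^2-\dot\psi_{ij}^2}{\psi_{ij}}+\frac{a_i^2\cosh^2u_i+a_j^2\cosh^2u_j}{\psi_{ij}} .$$
Both terms are non-negative. Since $\psi_{ij}\ge\max(\cosh u_i,\cosh u_j)$,
$$\ddot\psi_{ij}\le2a_i^2\cosh u_i+2a_j^2\cosh u_j+\frac{2a_i'^2}{\cosh u_i}+\frac{2a_j'^2}{\cosh u_j}.$$
Sum over the edges, use $c_i\le\sigma_i$, and add the node terms $\sigma_ia_i^2\cosh u_i$. $\blacksquare$

**Lemma 5.** For every state $\zeta$, step (3) satisfies $\mathcal E(\zeta')\le\mathcal E(\zeta)$.

*Proof.* Put $\omega_i=\cosh\tilde u_i$. Let $A$ be the diagonal matrix with entry $\sigma_i\omega_i$ at $u_i$ and entry $\sigma_i/\omega_i$ at $p_i$. Then
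$$J^{\mathsf T}AJ=A^{-1}. \tag{4}$$
This identity holds however large the $\omega_i$ are, which is why a constant step size works.

Let $\mathcal R$ be the convex set of states whose $u$-coordinates are all within $1/4$ of those of $\tilde\zeta$. By Lemma 4 and $3e^{1/4}\le4$, we have $\nabla^2\mathcal E\preceq4A$ on $\mathcal R$. Define
$$D(\xi)=\mathcal E(\xi)-\mathcal E(\tilde\zeta)-\langle\nabla\mathcal E(\tilde\zeta),\xi-\tilde\zeta\rangle,$$
which is non-negative by convexity. The step $\zeta'-\zeta=\eta J\nabla\mathcal E(\tilde\zeta)$ is orthogonal to $\nabla\mathcal E(\tilde\zeta)$. Therefore
$$\mathcal E(\zeta')-\mathcal E(\zeta)=D(\zeta')-D(\zeta).$$

Let $\gamma=\nabla D(\zeta)=\nabla\mathcal E(\zeta)-\nabla\mathcal E(\tilde\zeta)$, let $Z=\gamma^{\mathsf T}A^{-1}\gamma$, and let $\xi=\zeta-\eta A^{-1}\gamma$. We check that $\zeta,\zeta',\xi\in\mathcal R$. Both $|u_i-\tilde u_i|$ and $|u_i'-\tilde u_i|$ are at most $2\eta$. The $u_i$-coordinates of $\xi$ and $\zeta$ differ by
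$$\eta|w_i-\tilde w_i|/\omega_i\le\eta(2e^{2\eta}+2)\le5\eta,$$
and $7\eta\le1/4$.

We have $\zeta'-\tilde\zeta=-\eta J\gamma$. Taylor's theorem at $\tilde\zeta$ and (4) give $D(\zeta')\le2\eta^2Z$. Taylor's theorem at $\zeta$ gives $0\le D(\xi)\le D(\zeta)-\eta Z+2\eta^2Z$. Hence $D(\zeta')-D(\zeta)\le(4\eta^2-\eta)Z\le0$. $\blacksquare$

*Proof of Theorem 3.* Let $r=b-\operatorname{div}f^*$ and
$$\Phi=\mathcal E+\sum_ir_ip_i=H-\sum_{\{i,j\}\in E}f^*_{ij}(p_i-p_j).$$
Since $|f^*_{ij}(p_i-p_j)|\le c_{ij}\psi_{ij}$, we have
$$\Phi(u,p)\ge\sum_i\sigma_i\cosh u_i. \tag{5}$$
By Lemma 5, the bound $|\tilde w_i|\le2e^{2\eta}\cosh u_i\le3\cosh u_i$, and (5),
$$\Phi(\zeta')\le\Phi(\zeta)+\eta\sum_i|r_i||\tilde w_i|\le(1+3\eta\rho)\,\Phi(\zeta).$$
Initially $\Phi(0)\le(1+1/\sqrt2)\kappa s\le2\kappa s$. Using (5) and $e^{|u_i|}\le2\cosh u_i$, after $R$ iterations we get
$$|u_i|\le\ln(4s)+3\eta\rho R. \tag{6}$$
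On the other hand, summing (3) yields
$$\sigma_iu_i=\eta\Big(Rb_i-\sum_{k<R}(\operatorname{div}f(k))_i\Big). \tag{7}$$
The theorem follows from (6) and (7). $\blacksquare$

## V. Avoiding Negative Load

Let $F$ be an integral $T$-flow, and let $y=x(0)-\operatorname{div}F$ be the load it is meant to produce. Sending a $1/T$ fraction of $F$ in every round may be impossible, since the flow can pass through large empty regions. We let such nodes wait, and we bound the resulting delay. The flow may contain cycles.

**The Threshold Rule.** Put $\varphi_{ij}=\max(F_{ij},0)/T$. Node $i$ has a counter $\ell_i$, initially $T$. If $\ell_i>0$ and $x_i\ge c_i$ at the start of a round, the node *fires*. It then sends $\lfloor\ell_i\varphi_{ij}\rfloor-\lfloor(\ell_i-1)\varphi_{ij}\rfloor$ tokens to each neighbor $j$ and decreases $\ell_i$ by one.

A firing node sends at most $\lceil\varphi_{ij}\rceil\le c_{ij}$ tokens to $j$. So the rule respects the capacities and never creates negative load.

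**Theorem 6.** The threshold rule has the following properties.

1. We have $x_i(t)\le\max(x_i(0),y_i)+4\sigma_i$ for all $t$, and $x_i(t)\le\max(0,y_i)+4\sigma_i$ for $t\ge T$.
2. If $\min(x_i(0),y_i)\ge2\sigma_i$ for all $i$, then $x(T)=y$, and $x_i(t)\ge\min(x_i(0),y_i)-\sigma_i$ for all $t$.
3. If $y_i\ge a\sigma_i$ for all $i$, where $a\ge72$, then $x(t)=y$ for all $t\ge T+1+72(2+\Lambda)T/a$.

Let $o_i=\sum_j\varphi_{ij}$ and $n_i=\sum_j\varphi_{ji}$ be the outgoing and incoming rates, both at most $\sigma_i$. Their difference satisfies
$$g_i:=n_i-o_i=(y_i-x_i(0))/T\le y_i/T. \tag{8}$$
At any time, $\lfloor\ell_i\varphi_{ij}\rfloor$ tokens remain to be sent from $i$ to $j$. Each edge is used in only one direction, so
$$|x_i-\hat x_i|\le\sigma_i,\qquad\text{where}\quad\hat x_i=y_i+o_i\ell_i-\sum_j\varphi_{ji}\ell_j. \tag{9}$$
The third statement of the theorem rests on the following lemma.

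**Lemma 7.** Assume $y_i\ge a\sigma_i$ for all $i$, with $a\ge72$. Let $1\le L\le T$ and $D=36L/a$. If all counters are at most $L$, then $\lceil L+D\Lambda\rceil$ rounds later all counters are at most $D$.

*Proof.* We first construct weights that describe how long each node may have to wait. Let
$$\chi_i=\max(o_i+\sigma_i/D,\ n_i-8\sigma_i/D),$$
and consider the linear system
$$\chi_i\nu_i=\sum_j\varphi_{ji}\nu_j+8\sigma_i/D.$$
In the variables $\chi_j\nu_j$, the matrix on the right is non-negative with column sums $o_j/\chi_j<1$. So there is a solution $\nu\ge0$. Summing the equations gives $\sum_i(\chi_i-o_i)\nu_i=8\kappa s/D$, and therefore $\nu_i\le8s$. Thus $\pi_i=1+\nu_i$ satisfies
$$1\le\pi_i\le9s,\qquad\sum_j\varphi_{ji}\pi_j\le\chi_i\pi_i. \tag{10}$$

Count time from the moment at which all counters are at most $L$, and put
$$h_i(t)=\pi_ie^{(L-t)/D},\qquad U_i(t)=D\ln(1+h_i(t)).$$
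We show by induction that $\ell_i(t)\le U_i(t)$ for all $i$. This proves the lemma, because $h_i(t)\le1$ for $t\ge L+D\Lambda$. The base case holds since $U_i(0)\ge L$.

Assume the claim at time $t$, and note that $U_i(t+1)\ge U_i(t)-1$. It suffices to show that every node with $\ell_i(t)>U_i(t+1)$ fires. Fix such a node and omit the argument $t$. We have $\ell_i>0$ and $U_i<\ell_i+1\le L+1$. By (9),
$$x_i\ge y_i-2\sigma_i-B,\qquad\text{where}\quad B=\sum_j\varphi_{ji}U_j-o_iU_i .$$
So the node fires if $B\le y_i-3\sigma_i$.

Concavity of the logarithm gives $U_j\le U_i+D(h_j-h_i)/(1+h_i)$. Let $\theta=Dh_i/(1+h_i)$, so that $0\le\theta\le\min(D,U_i)$. With (10) we obtain
$$B\le g_iU_i+\theta(\chi_i-n_i).$$

**Case 1:** $g_i\le9\sigma_i/D$. Here $\chi_i-n_i=\sigma_i/D-g_i$. Since $0\le U_i-\theta\le2L$,
$$B\le g_i(U_i-\theta)+\sigma_i\le(18L/D+1)\sigma_i=(a/2+1)\sigma_i\le y_i-3\sigma_i.$$

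**Case 2:** $g_i>9\sigma_i/D$. Here $\chi_i-n_i=-8\sigma_i/D$. If $h_i\ge1$, then $\theta\ge D/2$. By (8) and $g_i\le\sigma_i$,
$$B\le g_i(T+1)-4\sigma_i\le y_i-3\sigma_i.$$
If $h_i<1$, then $U_i\le D\le T/2$, and (8) gives $B\le y_i/2\le y_i-3\sigma_i$. $\blacksquare$

*Proof of Theorem 6.* (1) If $\ell_i(t)=0$, then $x_i(t)\le y_i$. So let $\ell_i(t)>0$. In a round in which $i$ fires, $\hat x_i$ changes by at most $+g_i$. If $i$ has fired in every round so far, then $t<T$ and $\hat x_i(t)\le x_i(0)+tg_i\le\max(x_i(0),y_i)$.

Otherwise consider the last round in which $i$ did not fire. The node began that round with fewer than $c_i$ tokens, and so it ended the round with $\hat x_i\le3\sigma_i$. It has fired at most $T$ times since then. By (8), $\hat x_i(t)\le3\sigma_i+\max(0,y_i)$. In both cases the claim follows from (9).

(2) As long as all nodes have fired in every round, $\hat x(t)=(1-t/T)x(0)+(t/T)y$. By (9), $x_i(t)\ge\min(x_i(0),y_i)-\sigma_i\ge c_i$. So all nodes fire in each of the first $T$ rounds.

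(3) Let $L_0=T$ and $L_{k+1}=36L_k/a\le L_k/2$. Apply Lemma 7 with $L=L_0,L_1,\dots$ as long as $L_k\ge1$. Afterwards all counters are zero. The number of rounds is at most
$$T+1+(2+\Lambda)\sum_{k\ge1}L_k\le T+1+72(2+\Lambda)T/a.\qquad\blacksquare$$

## VI. The Balancing Algorithm

### A. Known Time Horizon

On an input load $x$, algorithm $\mathcal A(T,\delta)$ performs three stages.

1. Compute the estimate $z$ of Section III.
2. Let $b_i$ be the point of $[-c_i,c_i]$ nearest to $(x_i-z_i)/T$. Run $R'=32N\Lambda$ iterations of (3), and let $\bar f$ be the average of their flows. Round $T\bar f$ towards zero on every edge to obtain $F$.
3. Run the threshold rule for $F$ during $T+2N\Lambda$ rounds.

**Theorem 8.** Let $\kappa\le\delta\le\kappa T$. Algorithm $\mathcal A(T,\delta)$ takes $T+70N\Lambda\le(1+140\kappa\Lambda/\delta)T$ rounds, and on every input its net transfers form a $T$-flow. If $x$ is $(T,\delta)$-feasible, then the following hold.

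1. The final imbalance is at most $100\delta$.
2. If also $\Delta(x)\le100\delta$, the imbalance is at most $104\delta$ in every round.

*Proof.* The stages take $4N\Lambda$, $64N\Lambda$ and $T+2N\Lambda$ rounds. Since $\bar f$ is a $1$-flow, $F$ is an integral $T$-flow, and the threshold rule sends at most $|F_{ij}|$ tokens over an edge.

Let $F^*$ witness feasibility, and put $f^*=F^*/T$ and $\rho=4\delta/(\kappa T)$. By Theorem 1, $\|z-\bar x\|\le3\delta$. Hence $(x_i-z_i)/T$ and $(\operatorname{div}f^*)_i$ differ by at most $\rho\sigma_i$. The second number lies in $[-c_i,c_i]$, so $b_i$ lies between the two. Therefore $\|x-z-Tb\|\le4\delta$, and Theorem 3 applies. It gives
$$\|T(b-\operatorname{div}\bar f)\|\le\kappa T(32\Lambda/R'+3\rho)\le13\delta .$$
Rounding changes the divergence at $i$ by at most $\deg(i)\le\delta s_i$. So $y=x-\operatorname{div}F$ satisfies
$$\|y-\bar x\|\le(3+4+13+1)\delta=21\delta .$$

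(1) If $\mu\ge100\delta$, then $y_i\ge a\sigma_i$ with $a=72\delta/\kappa\ge72$. By Theorem 6(3), the load equals $y$ after at most $T+1+(2+\Lambda)N\le T+2N\Lambda$ rounds. If $\mu<100\delta$, Theorem 6(1) bounds the final load of $i$ by $\bar x_i+25\delta s_i$. That load is also at least $0>\bar x_i-100\delta s_i$.

(2) The upper bound on the loads follows from Theorem 6(1). The lower bound follows from Theorem 6(2) if $\mu\ge102\delta$, and from non-negativity otherwise. $\blacksquare$

So far the messages contain real numbers. The next observation shows that short messages suffice.

**Observation 2.** Theorem 8 holds with messages of $O(\log(msN))$ bits.

*Proof.* The nodes round $v(k)$, $\tilde\zeta$ and $\zeta'$ to multiples of a small number $\varepsilon$.

In stage 1, a rounding error is propagated by a Chebyshev polynomial of the first or second kind, which is bounded by $R+1$ on $[-1,1]$. By (1), the error in each $v_i(k)$ is at most $(R+1)^2\sqrt s\,\varepsilon$. If this is at most $1/2$, we still have $\|z-\bar x\|\le3\delta$. All values are $O(\sqrt s\,m)$.

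In stage 2, the nodes also truncate the $u$-coordinates to $[-26\Lambda,26\Lambda]$. Then $|p_i|\le R'e^{O(\Lambda)}$. Both ends of an edge compute $f_{ij}$ from the same four numbers, so $F$ is a $T$-flow on every input.

Now let $x$ be feasible. In the truncated range, $\Gamma$ is $e^{O(\Lambda)}$-Lipschitz in the maximum norm. So an iteration without truncation differs from the exact one by at most $\varepsilon'=e^{O(\Lambda)}\varepsilon$. By (5),
$$\|\nabla\Phi\|_1\le\sum_i(2\sigma_i\cosh u_i+2c_i)\le4\Phi,$$
so $\ln\Phi$ is $4$-Lipschitz in the maximum norm. Thus the bound (6) grows by at most $4R'\varepsilon'$, and (7) holds up to $R'\varepsilon\sigma_i$.

Choose $\varepsilon$ with $R'(4\varepsilon'+\varepsilon)\le1/2$, which is less than $\Lambda-\ln(4s)$. Since $3\eta\rho R'\le24\Lambda$, induction gives $|u_i|\le25\Lambda$ at the start of every iteration. A step changes $u_i$ by less than $1$, so no truncation occurs. Hence the bound of Theorem 3 holds for $R'$ iterations with $\Lambda$ in place of $\ln(4s)$, which is all that we used. A precision of $\varepsilon=(sN)^{-O(1)}$ meets both requirements. $\blacksquare$

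### B. Unknown Time Horizon

Algorithm $\mathcal B(\delta)$ runs $\mathcal A(T_k,\delta)$ for $k=0,1,2,\dots$, where $T_k=3^k\lceil\delta/\kappa\rceil$. Like a diffusion scheme, it does not detect termination. Its messages in round $t\ge1$ have $O(\log(mst))$ bits.

**Theorem 9.** Let $\delta\ge\kappa$, and let $x(0)$ be $(\tau,\delta)$-feasible, for instance with $\tau=\mathrm{OPT}_\delta$. Then $\mathcal B(\delta)$ satisfies
$$\Delta(x(t))\le104\,\delta\qquad\text{for all }t\ge9\Big(1+\frac{140\kappa\Lambda}{\delta}\Big)\tau .$$

*Proof.* The net transfers before phase $k$ form a $\frac12(T_k-T_0)$-flow. So the load at the start of phase $k$ is $(\tau+\frac12(T_k-T_0),\delta)$-feasible. In particular it is $(T_k,\delta)$-feasible whenever $T_k\ge2\tau-T_0$. Let $k^*$ be the first such phase. By Theorem 8, phase $k^*$ and all later phases end with imbalance at most $100\delta$. During the later phases the imbalance is at most $104\delta$.

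If $k^*=0$, then $\tau\le T_0$ and $\Delta(x(0))\le\delta+\kappa T_0\le3\delta$. In this case the bound holds from the start. Otherwise $T_{k^*}<6\tau$, so $\sum_{k\le k^*}T_k\le9\tau$, and the time bound follows from Theorem 8. $\blacksquare$

**Corollary 10.** Consider a standard network with edge expansion $\alpha$, and let $\Delta(x(0))\le K$. Then $\mathcal B(d\Lambda)$ reaches imbalance $O(d\log n)$ in $O(\lceil K/\alpha\rceil)$ rounds. If the nodes know $K$ and $\alpha$, imbalance $O(d)$ can be reached in $O((K+d\log n\log\log n)/\alpha)$ rounds.

*Proof.* The first statement follows from Observation 1 and Theorem 9. For the second, stop $\mathcal B(d\Lambda)$ after that time. Given a bound $K'\ge200d$ on the imbalance, $\mathcal A(\lceil K'/\alpha\rceil,K'/200)$ halves it in $O((K'+d\Lambda)/\alpha)$ rounds. Starting from $K'=104d\Lambda$, we need $O(\log\Lambda)$ such steps. $\blacksquare$

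## VII. A Lower Bound

Some tolerance is unavoidable. On a path with end loads $3$ and $1$ and all other loads $2$, we have $\mathrm{OPT}_0=1$. Yet the middle edge needs $\Omega(n)$ rounds to learn in which direction a token has to cross it. The following theorem shows that a tolerance of $K$ still costs a factor of order $d\log n/K$.

**Theorem 11.** There is a constant $c>0$ such that, for all integers $d\ge3$, $K\ge1$ and $T\ge K/(cd)$, there are arbitrarily large standard networks of maximum degree at most $d$ with the following property. For every distributed algorithm and every $t\le c\,Td\ln n/K$, there is an initial load with average $K+2d$ such that
$$\mathrm{OPT}_0\le T\qquad\text{and}\qquad\mathbb E\,\Delta(x(t))\ge K .$$
The algorithm may be randomized, use unbounded messages, and know the network, $T$, $K$ and the average.

*Proof.* There are arbitrarily large cubic graphs whose edge expansion is at least an absolute constant $\alpha_0\in(0,1]$ [6]. Let $G_0$ be such a graph with $n_0$ nodes. Put
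$$k=\lfloor d/3\rfloor,\qquad\ell=\lfloor\alpha_0Tk/(4K)\rfloor .$$
For small $c$ we have $\ell\ge1$, and hence $\ell=\Omega(Td/K)$. Obtain $G_1$ by replacing each edge of $G_0$ with a path of $\ell$ edges. Obtain $G$ by replacing each node of $G_1$ with $k$ copies and each edge with a complete bipartite graph. We take $n_0\ge\max(162^2,2k\ell)$, so that $n\le n_0^2$.

*The off-line time.* Let $b$ be an integer vector on $G_1$ with sum zero and entries in $[-K,K]$. Assign each inner path node to one end of its path and route its demand there. This puts at most $K\ell$ units on each edge and leaves a demand of absolute value at most $3K\ell$ at each node of $G_0$. By Observation 1 for $G_0$, the vector $b$ can be routed in $G_1$ with at most $K\ell+3K\ell/\alpha_0\le Tk$ units per edge.

Let $\mu=K+2d$, and give every copy of a node $v$ the load $\mu+b_v$. Putting a $1/k$ fraction of the above flow on every copy of an edge gives a $T$-flow that balances this load exactly. By the integrality theorem for flows, there is also an integral such $T$-flow. All loads are at least $2d$, so Theorem 6(2) gives $\mathrm{OPT}_0\le T$.

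*Small balls.* Let $t\le\frac\ell2\log_3n_0$. For small $c$ this covers the range in the theorem. The nodes in a ball of radius $t$ in $G_1$ are assigned to at most $3^{t/\ell+3}$ nodes of $G_0$, where a node of $G_0$ is assigned to itself. So the size of the ball is at most
$$3\ell\cdot3^{t/\ell+3}\le81\ell\sqrt{n_0}\le\ell n_0/2\le|V(G_1)|/2.$$

*The hard load.* Run the algorithm on the load that equals $\mu+K$ everywhere, still announcing $\mu$ as the average. Tokens are conserved, so some node $i$ has $\mathbb E\,x_i(t)\ge\mu+K$. Let $S$ be the ball of radius $t$ in $G_1$ around the node of which $i$ is a copy. Let $b=K$ on $S$, let $b=-K$ on a disjoint set of the same size, and let $b=0$ elsewhere.

The resulting load has average $\mu$ and $\mathrm{OPT}_0\le T$, and it agrees with the constant load within distance $t$ of $i$. Such a load exists around every node, so the first $t$ rounds of the run on the constant load are well defined. The distribution of $x_i(t)$ is the same for both loads. Hence $\mathbb E\,\Delta(x(t))\ge\mathbb E\,x_i(t)-\mu\ge K$. $\blacksquare$

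For any constant $C$, taking $K=\lfloor C\delta\rfloor+1$ shows that reaching imbalance $C\delta$ can cost a factor $\Omega(d\log n/\delta)$. The other term in Theorem 9 is also necessary. On a $d$-regular bipartite graph with load $2dT$ on one side and $0$ on the other, $\mathrm{OPT}_0=T$, and every schedule needs at least $T-C\delta/d$ rounds to reach imbalance $C\delta$.

## VIII. Conclusion

For tolerances $\delta\ge d$, and with a constant factor of slack in the tolerance, the best competitive ratio of distributed token balancing over all standard networks is $\Theta(1+d\log n/\delta)$. Momentum makes the running time linear in the off-line time, and the exponential restoring force keeps the backlog logarithmic.

We have not optimized the constants. The upper bound does not cover tolerances below the maximum degree, where both the rounding of the flow and the threshold rule lose too much. It also remains open whether the three stages can be merged into one stateless scheme with the same guarantee.

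## References

[1] W. Aiello, B. Awerbuch, B. Maggs, S. Rao. Approximate load balancing on dynamic and asynchronous networks. *STOC*, 1993.

[2] H. Akbari, P. Berenbrink, R. Elsässer, D. Kaaser. Discrete load balancing in heterogeneous networks with a focus on second-order diffusion. arXiv:1412.7018, 2014.

[3] H. Akbari, P. Berenbrink, T. Sauerwald. A simple approach for adapting continuous load balancing processes to a discrete setting. *PODC*, 2012.

[4] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2015.

[5] P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling, T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.

[6] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.

[7] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109, 1985.

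[8] M. B. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. *ITCS*, 2021.

[9] G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. *J. Parallel Distrib. Comput.* 7, 1989.

[10] R. Diekmann, A. Frommer, B. Monien. Efficient schemes for nearest neighbor load balancing. *Parallel Comput.* 25, 1999.

[11] R. Elsässer, B. Monien, R. Preis. Diffusion schemes for load balancing on heterogeneous networks. *Theory Comput. Syst.* 35, 2002.

[12] B. Ghosh, F. T. Leighton, B. M. Maggs, S. Muthukrishnan, C. G. Plaxton, R. Rajaraman, A. W. Richa, R. E. Tarjan, D. Zuckerman. Tight analyses of two local load balancing algorithms. *SIAM J. Comput.* 29, 1999.

[13] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody* 12, 1976.

[14] J. Li, T. Saranurak. Local Sherman's algorithm for multi-commodity flow. arXiv:2501.10632, 2025.

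[15] F. Meyer auf der Heide, B. Oesterdiekhoff, R. Wanka. Strongly adaptive token distribution. *Algorithmica* 15, 1996.

[16] S. Muthukrishnan, B. Ghosh, M. H. Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. *Theory Comput. Syst.* 31, 1998.

[17] S. Muthukrishnan, T. Suel. Second-order methods for distributed approximate single- and multicommodity flow. *RANDOM*, 1998.

[18] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.

[19] D. Peleg, E. Upfal. The token distribution problem. *SIAM J. Comput.* 18, 1989.

[20] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

[21] Universally optimal CONGEST broadcast. arXiv:2612.30928, 2026.
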